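\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem*{problem}{Problem}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\tP}{\tilde P}
\newcommand{\tW}{\tilde W}

\begin{document}
\title{Indeterminate reinsurance demand in a hybrid stochastic differential reinsurance and investment game with bounded memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a hybrid reinsurance and investment game, a reinsurer announces a premium process, and insurers with exponential utility, relative performance concerns and bounded memory respond with a Nash equilibrium. Backward induction treats this response as a function of the premium. This paper studies when it is one. Let $N$ be the portfolio size and $\bar k<1$ the spectral radius of the matrix of competition weights. If $N\bar k$ is below a constant, every admissible premium has exactly one equilibrium response. Suppose conversely that the weights are small and irreducible, and that at some price every insurer would always buy reinsurance in the absence of competition. If $N\bar k$ is above a second constant, then some premium that is revised at most once has a continuum of responses. For fixed weights and large $N$, the revision can be chosen so that the equilibrium payoffs fill a ball of radius proportional to $N$. Moreover, on an initial period of fixed length, \emph{every} retention profile is then played in some equilibrium, outside an event of exponentially small probability. For two insurers, these large-portfolio conclusions hold for all positive weights with $\bar k<1$, provided that the static retentions are interior and the revision changes some payoff.
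\end{abstract}

\section{Introduction}

A reinsurer can set its price only if it can predict how much cover will be bought. In the Stackelberg model of \cite{CS18} there is one insurer, and the prediction is the solution of a concave control problem. When insurers compare their results with each other, as in \cite{BSYY14} and \cite{DZZ18}, it is the solution of a game.

\cite{BZXGZ} combined these two features in a hybrid game with one reinsurer, two competing insurers and wealth processes with delay. Their reinsurer may announce any progressively measurable premium within a price band, and their problem asks for a map from this premium to the insurers' equilibrium. They find that the insurers imitate each other, which they call a herd effect. Their value functions have deterministic coefficients that contain the future premium, so their computation of the response applies to deterministic premiums. \cite{HK26a,HK26b} treat many insurers, the mean field limit and premium differentiation, with constant strategies. These papers leave open whether the response map is well defined for premiums that depend on claims experience.

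For such premiums the insurers' game leads to a system of quadratic backward stochastic differential equations (BSDEs), as in the investment games of \cite{ET15}. \cite{FdR11} showed that such games can lack an equilibrium when positions are unbounded, and linear systems with unbounded coefficients can have several bounded solutions \citep{JZ22}. Uniqueness is known for small data \citep{Tev08}, for diagonally quadratic generators whose cross-Lipschitz constants grow sublinearly \citep{HT16,FHT23}, and for sufficiently weak interaction \citep{FHT24}; see also \cite{HSZ26}. \cite{Wang26} proves existence and generic uniqueness for the system of a different two-player game.

The reinsurance game looks more benign than the known counterexamples. Retentions lie in $[0,1]$, the premium is bounded, and the instantaneous game has exactly one equilibrium. The horizon is finite and strategies are open loop, so nobody can punish a deviation. Nevertheless, we show that the herd effect can be self-fulfilling. Our contributions are the following, where $N$ multiplies all claim intensities and $\bar k$ is the spectral radius of the competition weights.

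(1) The response to every admissible premium exists and is unique if $N\bar k$ is below a constant. For premiums that do not depend on claims, this holds for all $N$ (Theorem \ref{th:unique}).

(2) Assume irreducible weights, interior static retentions and a spanning condition. For large $N$, a single yes-or-no price review can make reinsurance demand arbitrary on a period of fixed length, outside an event of exponentially small probability. The insurers' payoffs and the reinsurer's expected underwriting profit then vary across equilibria by amounts of order $N$ (Theorem \ref{th:many}). For two insurers, the spanning condition only says that the review changes some payoff (Corollary \ref{co:two}).

(3) For small irreducible weights, and if the insurers would buy reinsurance without competition, the critical portfolio size has the exact order $1/\bar k$ (Corollary \ref{co:threshold}). To our knowledge, neither this order nor the indeterminacy in (2) has been obtained before.

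We do not solve the reinsurer's optimization problem. The results concern the response on which that problem is built.

Several of our tools are borrowed. The passage from utility maximization to BSDEs follows \cite{HIM05}, and the local contraction follows \cite{Tev08}. Running continuation values forward is standard in dynamic games \citep{San07,HHHP24}, and \cite{Wang26} also joins elementary solutions along binary trees. Using multiplicity late in a game to support behavior early in it goes back to \cite{BK85}. The new step is a construction that creates multiplicity from a game whose instantaneous equilibrium is unique.

Section \ref{s:model} sets up the model. Section \ref{s:main} states the results, a verification theorem and special cases. Section \ref{s:num} discusses the parameters, and Section \ref{s:end} concludes. The proofs are in the appendices.

\section{Model setup}\label{s:model}

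There are $n\ge2$ insurers and a horizon $T$. The filtration $(\mathcal F_t)$ is the augmented filtration of a $P$-Brownian motion $(W,V)$, where $W$ is scalar and $V$ takes values in $\R^n$.

\subsection{Dynamics of the surplus processes}

The claims of insurer $i$ are driven by $W_i=e_i\cdot V$, where $e_1,\dots,e_n$ are linearly independent unit vectors. Write $\rho_{ij}=e_i\cdot e_j$. We use the diffusion approximation of \cite{BZXGZ}, with all claim intensities multiplied by a \emph{portfolio size} $N\ge1$. If the insurer retains the proportion $q_i(t)\in[0,1]$, its underwriting gain is
\[
dR_i=N[\theta_ia_i-(p(t)-a_i)(1-q_i(t))]\,dt+\sqrt N\sigma_iq_i(t)\,dW_i ,
\]
where $a_i,\theta_i,\sigma_i>0$. The common reinsurance price $p(t)$ lies in $[c_F,\bar c]$, and $\max_ia_i<c_F<\bar c$.

\subsection{Dynamics of the financial assets}

The interest rate is $r_0>0$. The stock follows the constant elasticity of variance model $dS=S(r\,dt+\sigma S^\beta dW)$, with $S(0)>0$, $r>r_0$, $\sigma>0$ and $\beta\ge0$. Put $\lambda=(r-r_0)S^{-\beta}/\sigma$ and $\tW=W+\int\lambda\,dt$.

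For $\beta>0$, $S^{-2\beta}$ is a square-root diffusion of dimension $2+1/\beta$, whether the drift rate of $S$ is $r$ or $r_0$. It neither reaches zero nor explodes. Hence $\mathcal E(-\int\lambda\,dW)_T$ is the density of a probability $\tP\sim P$ \citep{CFY05}. Under $\tP$, $(\tW,V)$ is a Brownian motion that generates the filtration. Integrating the linear equation for $S^{-2\beta}$ gives, for a constant $c_S$,
\begin{equation}\label{e:density}
\log\frac{d\tP}{dP}=c_S-\int_0^T\ell\,d\tW,\qquad
\ell(t)=\lambda(t)\Big[1+\frac{r-r_0}{2r_0}\big(1-e^{-2\beta r_0(T-t)}\big)\Big].
\end{equation}
These statements also hold for $\beta=0$.

\subsection{Wealth processes with delay}

Insurer $i$ invests the amount $b_i$ in the stock. Its wealth is constant on $[-h_i,0]$ and satisfies
\[
dX_i=[A_iX_i(t)+B_i\bar X_i(t)+C_iX_i(t-h_i)]\,dt+dR_i+b_i\sigma S^\beta d\tW,\qquad
\bar X_i(t)=\int_{-h_i}^0e^{\alpha_is}X_i(t+s)\,ds .
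\]
Here $B_i,C_i\ge0$ and $A_i=r_0-B_i-C_i$. Its performance is $\Xi_i=X_i(T)+\eta_i\bar X_i(T)$, with $\eta_i\ge0$. We impose no further relation between the delay parameters.

Let $x_i$ solve the homogeneous deterministic delay equation with $x_i(0)=1$ and $x_i=0$ before time $0$. Then $x_i(t)\ge e^{A_it}$ for $t\ge0$, so the memory weight
\[
\varphi_i(t)=x_i(T-t)+\eta_i\int_{-h_i}^0e^{\alpha_is}x_i(T-t+s)\,ds
\]
is positive and continuous on $[0,T]$. Set
\[
v_i=\sigma_i\varphi_i,\qquad u_i=v_iq_i\in[0,v_i],\qquad \mu_i=(p-a_i)/\sigma_i,\qquad \pi_i=\varphi_ib_i\sigma S^\beta .
\]
Variation of constants and the stochastic Fubini theorem give
\begin{equation}\label{e:Xi}
\Xi_i=\text{const}+N\int_0^T\mu_i(u_i-v_i)\,dt+\sqrt N\int_0^Tu_i\,dW_i+\int_0^T\pi_i\,d\tW .
\end{equation}

Let $\mathcal Q$ be the set of probabilities $Q\sim P$ under which $\tW$ is a Brownian motion and which have finite relative entropy with respect to $\tP$.

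\begin{definition}[Admissible strategy]
A premium is admissible if it is progressively measurable with values in $[c_F,\bar c]$. A strategy $(q_i,b_i)$ is admissible if it is progressively measurable, $q_i\in[0,1]$, and $\int\pi_i\,d\tW$ is a martingale under every $Q\in\mathcal Q$. Processes that agree $dt\otimes dP$-a.e.\ are identified.
\end{definition}

The condition on $b_i$ is a standard one for exponential utility \citep{DGRSSS02}. It replaces the square-integrability condition of \cite{BZXGZ}.

\subsection{The hybrid game problem}

Insurer $i$ has risk aversion $\gamma_i>0$ and gives weight $k_{ij}\in[0,1]$ to rival $j$, with $k_{ii}=0$. Its payoff is the certainty equivalent
\[
J_i=-\frac1{\gamma_i}\log E\exp\Big\{-\gamma_i\Big(\Xi_i-\sum_jk_{ij}\Xi_j\Big)\Big\}.
\]
Let $K=(k_{ij})$ and $\Lambda=I-K$. Throughout, the spectral radius $\bar k$ of $K$ is less than $1$. For two insurers we write $k_1=k_{12}$, $k_2=k_{21}$ and $\rho=\rho_{12}$, so that $\bar k=\sqrt{k_1k_2}$.

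The reinsurer moves first and announces $p$. Its own investment does not enter $J_i$.

\begin{definition}
An \emph{equilibrium response} to $p$ is a profile of admissible strategies in which each $(q_i,b_i)$ maximizes $J_i$, given $p$ and the processes $(q_j,b_j)_{j\ne i}$.
\end{definition}

\begin{problem}
Decide when every admissible premium has exactly one equilibrium response, and how far apart the responses can be otherwise.
\end{problem}

\section{Equilibrium responses for CARA preference}\label{s:main}

\subsection{Uniqueness and indeterminacy}

For $z=(z^1,\dots,z^n)\in(\R^n)^n$, consider the instantaneous game in which insurer $i$ chooses $u_i\in[0,v_i(t)]$ to maximize
\[
H_i(t,p,z,u)=\sum_j\Lambda_{ij}\mu_j(u_j-v_j(t))-\frac{\gamma_i}2\Big|z^i+\sum_j\Lambda_{ij}u_je_j\Big|^2 .
\]
The vector $z^i$ will be the exposure of the insurer's continuation payoff to claims. With $\tilde K=(k_{ij}\rho_{ij})$, the equilibrium condition is
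\begin{equation}\label{e:stage}
u_i=\operatorname{proj}_{[0,v_i(t)]}\big(\mu_i/\gamma_i-e_i\cdot z^i+(\tilde Ku)_i\big).
\end{equation}
Since $|\tilde K|\le K$ entrywise and $\bar k<1$, this is a contraction in a weighted maximum norm. Its unique solution $\hat u(t,p,z)$ satisfies
\begin{equation}\label{e:lip}
|\hat u_i(t,p,z)-\hat u_i(t,p,z')|\le\sum_j(\Lambda^{-1})_{ij}|z^j-z'^j| .
\end{equation}
Put $f_i(t,p,z)=H_i(t,p,z,\hat u(t,p,z))$. We call $\hat u_i(t,p,0)/v_i(t)$ the \emph{static retention} at price $p$.

\begin{theorem}\label{th:unique}
There is a constant $c_0>0$, independent of $N$ and $K$, such that if $N\bar k\le c_0$, then every admissible premium has exactly one equilibrium response.

For all $N$ and $K$, an admissible premium that is adapted to the stock price alone has exactly one equilibrium response, and its retentions are the static ones.
\end{theorem}

\begin{proof}
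See Appendix \ref{a:unique}.
\end{proof}

Now fix two prices $p_0,p_1\in[c_F,\bar c]$ and a date $T_1\in(0,T)$. For an event $G\in\mathcal F_{T_1}$, define the \emph{review premium}
\[
p^G(t)=p_0+(p_1-p_0)\mathbf 1_G\mathbf 1_{\{t>T_1\}} .
\]
The effect of a revision on the insurers' payoffs, per unit of size, is the vector
\[
D=\int_{T_1}^T[f(t,p_1,0)-f(t,p_0,0)]\,dt .
\]
We use the following assumptions.
\begin{enumerate}
\item[(A1)] $K$ is irreducible.
\item[(A2)] The static retentions at $p_0$ lie in $(0,1)$ for all $t\in[0,T]$.
\end{enumerate}
Under (A2), $\bar u=\hat u(t,p_0,0)=(I-\tilde K)^{-1}(\mu_i/\gamma_i)_i$ does not depend on $t$. Define
\[
w(z)=-(I-\tilde K)^{-1}(e_i\cdot z^i)_i,\qquad f^\circ(z)=H(t,p_0,z,\bar u+w(z))-H(t,p_0,0,\bar u).
\]
Then $f^\circ$ is a quadratic polynomial that does not depend on $t$ and vanishes at $0$. Write $D\otimes\zeta=(D_1\zeta,\dots,D_n\zeta)$.
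\begin{enumerate}
\item[(A3)] $D$ and the vectors $f^\circ(D\otimes\zeta)$, $\zeta\in\R^n$, span $\R^n$.
\end{enumerate}

\begin{theorem}\label{th:many}
Assume (A1)--(A3). There are $c>0$, $t_1\in(0,T_1)$ and $N_0$ such that for every $N\ge N_0$ there is an event $G\in\mathcal F_{T_1}$ with the following properties.
\begin{enumerate}[(i)]
\item The payoff vectors $(J_1,\dots,J_n)$ of the equilibrium responses to $p^G$ contain a ball of radius $cN$ in $\R^n$.
\item For every progressively measurable process $q$ with values in $[0,1]^n$, there is an equilibrium response to $p^G$ whose retentions equal $q$ on $[0,t_1]$, outside an event of probability at most $e^{-cN}$.
\item The reinsurer's expected underwriting profit $NE\int_0^T\sum_i(p^G-a_i)(1-q_i)\,dt$ differs by at least $cN$ between two equilibrium responses to $p^G$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix \ref{a:many}.
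\end{proof}

The premium in (ii) is chosen before $q$. Thus one announcement is compatible with full cession, with no cession and with everything in between. By (i), some of the responses are strictly better for all insurers than others.

\begin{corollary}\label{co:threshold}
Suppose that some $p_0\in[c_F,\bar c]$ satisfies $p_0-a_i<\gamma_i\sigma_i^2\varphi_i(t)$ for all $i$ and $t$. Fix any $p_1\ne p_0$ in the band and any $T_1\in(0,T)$. There are $k_0>0$ and $c_1<\infty$ such that, for every irreducible $K$ with entries at most $k_0$, assumptions (A1)--(A3) hold and:
\begin{enumerate}[(i)]
\item if $N\bar k\le c_0$, every admissible premium has exactly one equilibrium response;
\item if $N\bar k\ge c_1$, then for some review premium the set of equilibrium payoff vectors has nonempty interior.
\end{enumerate}
\end{corollary}

\begin{proof}
See Appendix \ref{a:cor}.
\end{proof}

\begin{remark}
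The mechanism is as follows. The review exposes insurer $i$ to the claims of rival $j$, which $i$ cannot reinsure, so the two weigh these claims differently. A small change in the retention of $j$ then acts on $i$ as a bet with nonzero value. If the change depends on earlier claims of $i$, then $i$ hedges it in advance, which in turn affects the insurers who watch $i$. When the review matters enough, these reactions grow as they travel backward in time. Read forward, a deviation from the static retentions is justified by a sequence of later ones whose value tends to zero.
\end{remark}

\begin{remark}
The premium $p^G$ is simple, but the event $G$ is not. It depends on claims and on the stock at observation dates that accumulate. We do not claim that $p^G$ is optimal for the reinsurer.
\end{remark}

\subsection{Verification theorem}

For $Q\sim P$ and a process $\zeta$ on a bounded time interval, let
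\[
\|\zeta\|_Q^2=\sup_\tau\Big\|E^Q_\tau\int_\tau|\zeta|^2dt\Big\|_\infty ,
\]
where $\tau$ ranges over stopping times and the integral runs to the end of the interval. We say that $\zeta$ is BMO if $\|\zeta\|_{\tP}<\infty$. We write $\operatorname{Ent}_\tau$ for relative entropy conditional on $\mathcal F_\tau$. A solution of a BSDE is called bounded if its $Y$ component is bounded; its integrands need only be square integrable in time a.s. We first collect standard facts.

\begin{lemma}\label{l:facts}
\begin{enumerate}[(a)]
\item A scalar BSDE has exactly one bounded solution if its terminal value is bounded, $|g(t,0)|\le C$, and $|g(t,z)-g(t,z')|\le C(1+|z|+|z'|)|z-z'|$, where $g$ is its generator.
\item If $\zeta$ is BMO, then $\mathcal E(\int\zeta\cdot dV)$ is the density process of a probability $Q\sim\tP$. The norms $\|\cdot\|_Q$ and $\|\cdot\|_{\tP}$ are equivalent, with constants depending only on a bound for $\|\zeta\|_{\tP}$.
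\item Let $Y$ be scalar and bounded on $[t_0,t_1]$, with $dY=\alpha\,dt+Z\cdot dV+U\,d\tW$ and $|\alpha|\le C(1+|Z|^2)$. Then $|Y|\le\|Y_{t_1}\|_\infty+C(t_1-t_0)$. Also $(Z,U)$ is BMO, with norm bounded in terms of $C$, $t_1-t_0$ and $\|Y_{t_1}\|_\infty$.
\item $E_\tau^Q\int_\tau|\zeta|^2dt\le2\big(\operatorname{Ent}_\tau(Q|Q')+\log2\big)\|\zeta\|_{Q'}^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a) see \cite{Kob00} and \citet[Lemma A.1]{FHT23}. For (b) see \cite{Kaz94} and \citet[Lemma A.4]{HT16}. In (c), It\^o's formula for $e^{(2C+2)Y}$ and localization give the BMO bound in terms of $\|Y\|_\infty$. Write $\alpha=\alpha'+\alpha'Z\cdot Z$ with $|\alpha'|\le C$ and remove the last term by (b); this bounds $Y$. For (d), combine the entropy inequality with the John--Nirenberg bound $E^{Q'}_\tau\exp\{\int_\tau|\zeta|^2dt/(2\|\zeta\|_{Q'}^2)\}\le2$ \citep{Kaz94}.
\end{proof}

\begin{theorem}[Verification theorem]\label{th:ver}
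The equilibrium responses to an admissible premium $p$ correspond one to one to the bounded solutions of
\begin{equation}\label{e:bsde}
dY^i=-Nf_i(t,p(t),Z)\,dt+\sqrt NZ^i\cdot dV+U^id\tW,\qquad Y_T^i=0,\qquad i=1,\dots,n.
\end{equation}
The correspondence is $u=\hat u(t,p,Z)$ and $(\Lambda\pi)_i=\ell/\gamma_i-U^i$. Moreover, $J_i-Y_0^i$ is a constant that depends neither on $p$ nor on the equilibrium.
\end{theorem}

\begin{proof}
See Appendix \ref{a:ver}, which does not use the other appendices.
\end{proof}

\begin{remark}
The generator satisfies $|f_i|\le C(1+|z^i|^2)$, and its Lipschitz constant in $z^j$, $j\ne i$, grows at most linearly. \citet[Theorem 2.4]{FHT23} prove uniqueness when that constant grows like $|z|^\delta$ with $\delta<1$. By Theorem \ref{th:many}, their uniqueness statement fails at $\delta=1$.
\end{remark}

\subsection{Special cases}

\textbf{Special case 1: deterministic premiums.} Here $Z=U=0$. For $n=2$, Theorems \ref{th:unique} and \ref{th:ver} give the static retentions and
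\[
b_i(t)=\frac{\ell(t)}{(1-k_1k_2)\varphi_i(t)\sigma S^\beta(t)}\Big(\frac1{\gamma_i}+\frac{k_i}{\gamma_j}\Big),\qquad j\ne i.
\]
Under the restrictions that \cite{BZXGZ} place on the delay parameters, $\varphi_i(t)=e^{(A_i+\eta_i)(T-t)}$, and these are their formulas. Thus their response to a deterministic premium is the only admissible one.

\medskip\noindent
\textbf{Special case 2: two insurers.} No smallness of the weights is needed, and the insurers may be identical.

\begin{corollary}\label{co:two}
Let $n=2$ and $k_1,k_2>0$, and assume (A2). Then (A3) holds if and only if $D\ne0$. In particular, the conclusions of Theorem \ref{th:many} hold whenever $D\ne0$.
\end{corollary}

\begin{proof}
See Appendix \ref{a:cor}.
\end{proof}

\section{Sensitivity analysis}\label{s:num}

In the setting of Corollary \ref{co:threshold}, the weights affect the order of the critical size only through $\bar k$. If the rivalry graph has no directed cycle, then $\bar k=0$, and Theorem \ref{th:unique} applies at every size. The delay parameters enter through the weights $\varphi_i$. They affect the hypothesis and the constants of the corollary, but not the order $1/\bar k$.

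Consider the numerical example of \cite{BZXGZ}. There $a_1=a_2=4$, $(\sigma_1,\sigma_2)=(3,2)$, $(\gamma_1,\gamma_2)=(2,3)$, $(k_1,k_2)=(0.4,0.3)$ and $\rho=0.3$. The price band is $[8.8,12]$, and $\varphi_1=\varphi_2=\varphi\ge1$. For every price $p$ in the band,
\[
\hat u(t,p,0)=\frac{p-4}{6\times0.9892}\,(1.12,\ 1.09)\le(1.51,\ 1.47),\qquad (v_1,v_2)\ge(3,2),
\]
so (A2) holds. Substitution gives $f_1(t,p,0)=-0.6\,\varphi(t)(p-4)-c'(p-4)^2$ with $c'\approx0.0065$. This is strictly decreasing in $p$, so $D\ne0$ whenever $p_1\ne p_0$.

Hence Theorem \ref{th:many} applies to this example, for any two distinct prices and any review date, once the claim intensities are multiplied by a large enough factor. We have not evaluated $N_0$ and make no claim about $N=1$.

\section{Conclusion}\label{s:end}

The insurers' response in the hybrid game is a function of the premium when $N\bar k$ is small, and also when the premium ignores claims. Under (A1)--(A3), it is far from being a function for large portfolios, which is the regime in which diffusion approximations are used. For weak competition the change occurs at sizes of order $1/\bar k$, under the hypotheses of Corollary \ref{co:threshold}. Beyond that size, backward induction over all adapted premiums requires a rule for selecting among equilibria.

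We have not determined the best constants, nor whether the reinsurer's optimal value depends on the selection rule.

\appendix

\section{Proof of Theorem \ref{th:unique}}\label{a:unique}

In all the appendices we multiply time by $N$ and rescale the Brownian motions accordingly. The horizon becomes $NT$, the factors $N$ and $\sqrt N$ disappear from \eqref{e:Xi} and \eqref{e:bsde}, and $v$ and $f$ are evaluated at $t/N$. We often suppress the arguments $t$ and $p$.

By Theorem \ref{th:ver}, we must show that \eqref{e:bsde} has exactly one bounded solution. In this appendix, $C$ denotes constants independent of $N$, $K$ and $p$. Constants $C'$ may depend on $N$ and $K$.

Since $|f_i|\le C(1+|z^i|^2)$, Lemma \ref{l:facts}(c) gives a constant $C_Y$ of the first kind such that $|Y^i|\le C_YN$ for every bounded solution on any interval $[t,NT]$. We shall find $\delta\in(0,1]$ such that the system is uniquely solvable on every interval of length at most $\delta$, for every terminal value $\xi$ with $|\xi^i|\le C_YN$. Backward induction over finitely many intervals then proves the first assertion. No constant below depends on the interval or on $\xi$.

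\medskip\noindent\textbf{Step 1. Reference measures.}
Let $\bar Y^i$ be the bounded solution of
\[
d\bar Y^i=\tfrac{\gamma_i}2|\bar Z^i|^2dt+\bar Z^i\cdot dV+\bar U^id\tW
\]
with terminal value $\xi^i$. Then $|\bar Y^i|\le CN$. Let $Q_i$ have density $\mathcal E(-\gamma_i\int\bar Z^i\cdot dV)$ with respect to $\tP$. Write $V^i=V+\gamma_i\int\bar Z^idt$ and $\|\cdot\|_i=\|\cdot\|_{Q_i}$.

Under $Q_i$, the drift of $\bar Y^j$ is $\frac{\gamma_j}2|\bar Z^j|^2-\gamma_i\bar Z^i\cdot\bar Z^j$. For $j=i$ it equals $-\frac{\gamma_i}2|\bar Z^i|^2$. For $j\ne i$ it is at least $\frac{\gamma_j}4|\bar Z^j|^2-C|\bar Z^i|^2$. Taking conditional expectations, first for $j=i$ and then for $j\ne i$, gives $\|\bar Z^j\|_i^2\le CN$. Therefore
\[
\operatorname{Ent}_\tau(Q_i|Q_j)=\tfrac12E_\tau^{Q_i}\int_\tau|\gamma_i\bar Z^i-\gamma_j\bar Z^j|^2dt\le CN .
\]
By Lemma \ref{l:facts}(d), for all $i,j$ and all processes $\zeta$,
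\begin{equation}\label{e:norms}
\|\bar Z^i\|_i\le C\sqrt N,\qquad \|\zeta\|_i\le C\sqrt N\,\|\zeta\|_j .
\end{equation}

\noindent\textbf{Step 2. Contraction.}
For $y=Y-\bar Y$ and $z=Z-\bar Z$, the system becomes
\[
dy^i=-g_i(z)\,dt+z^i\cdot dV^i+(U^i-\bar U^i)\,d\tW
\]
with zero terminal value. Here, with $u=\hat u(\bar Z+z)$,
\begin{equation}\label{e:g}
g_i(z)=\sum_j\Lambda_{ij}\big[\mu_j(u_j-v_j)-\gamma_iu_je_j\cdot\bar Z^i\big]-\frac{\gamma_i}2\Big|z^i+\sum_j\Lambda_{ij}u_je_j\Big|^2 .
\end{equation}
Thus $|g_i(z)|\le C(1+|\bar Z^i|+|z^i|^2)$.

The number $u_i$ maximizes the right side of \eqref{e:g} when the other variables are fixed. Two maxima differ by at most the largest difference of the maximized functions. Hence \eqref{e:lip} gives
\begin{equation}\label{e:glip}
|g_i(z)-g_i(z')|\le C'(1+|z^i|+|z'^i|)|z-z'|+\gamma_i|\bar Z^i|\sum_j(K\Lambda^{-1})_{ij}|z^j-z'^j| .
\end{equation}

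Take $k'\in(\bar k,1/2]$ and $\omega=(I-K/k')^{-1}(1,\dots,1)^\top$. Then $\omega>0$, $K\omega\le k'\omega$ and $K\Lambda^{-1}\omega\le2k'\omega$. Use the norm $\|z\|=\max_i\|z^i\|_i/\omega_i$. Let $\Phi(z)^i$ be the $V^i$-integrand of the $Q_i$-martingale $E_t^{Q_i}\int g_i(z)\,ds$.

If a process $g$ satisfies $E^{Q_i}_\tau\int_\tau|g|\,ds\le a$ for all $\tau$, then $y_t=E_t^{Q_i}\int_tg\,ds$ is bounded by $a$. It\^o's formula for $y^2$ shows that its integrand has $\|\cdot\|_i$-norm at most $\sqrt2a$. We combine this with Cauchy--Schwarz, \eqref{e:norms} and \eqref{e:glip}. On the ball $\|z\|\le\eps$ we obtain
\begin{equation}\label{e:contr}
\|\Phi(z)\|\le C'(\sqrt\delta+\eps^2),\qquad
\|\Phi(z)-\Phi(z')\|\le\big[C'(\sqrt\delta+\eps)+C_*Nk'\big]\|z-z'\| ,
\end{equation}
where $C_*\ge1$ is independent of $N$, $K$ and $p$.

Put $c_0=1/(4C_*)$. If $N\bar k\le c_0$, we may take $k'=2c_0/N$, so that $C_*Nk'=1/2$. For small $\eps$, and then small $\delta$, $\Phi$ is a contraction of the ball. Its fixed point gives a bounded solution.

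\medskip\noindent\textbf{Step 3. Every bounded solution lies in the ball.}
By Lemma \ref{l:facts}(c), any bounded solution has $\|Z\|_{\tP}+\|\bar Z\|_{\tP}\le C'$. Under the measure with density $\mathcal E(-\gamma_i\int(\bar Z^i+z^i/2)\cdot dV)$, the drift of $y^i$ is at most $C(1+|\bar Z^i|+|z^i|)$ in absolute value, by \eqref{e:g}. Lemma \ref{l:facts}(b) and Cauchy--Schwarz give $|y^i|\le C'\sqrt\delta$. It\^o's formula for $(y^i)^2$ under $Q_i$ then gives $\|z^i\|_i^2\le C'\sqrt\delta$. So $\|z\|\le\eps$ for small $\delta$, which proves uniqueness.

\medskip\noindent\textbf{Step 4. Premiums adapted to the stock.}
In this case $Y_t=E^{\tP}_t\int_t^{NT}f(s/N,p,0)\,ds$ is a bounded solution with $Z=0$. On an interval whose terminal value is taken from this solution, $\bar Z=0$. The last term of \eqref{e:glip} vanishes, so Steps 2 and 3 apply with $\omega_i=1$ and without the term $C_*Nk'$. Backward induction gives uniqueness for all $N$ and $K$. \qed

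\section{Proof of Theorem \ref{th:many}}\label{a:many}

Call a bounded continuous adapted process $y$ on a time interval a \emph{path} if, for some $(Z,U)$,
\[
dy^i=-[f_i(t/N,p_0,Z)-f_i(t/N,p_0,0)]\,dt+Z^i\cdot dV+U^id\tW,\qquad i=1,\dots,n .
\]
Suppose that a path on $[0,NT_1]$ ends at $ND\mathbf 1_G$. Add $\int_t^{NT}f(s/N,p_0,0)\,ds$ to it, and continue with $Z=U=0$ after $NT_1$. The result is a bounded solution of \eqref{e:bsde} for the premium $p^G$. By Theorem \ref{th:ver}, it gives an equilibrium response with payoff vector $y_0+\text{const}$. We must therefore construct many paths with the same end point $ND\mathbf 1_G$.

We call a random vector \emph{known} if it is measurable at the start of the interval under discussion. Three observations will be used repeatedly.
\begin{enumerate}
\item[(P1)] Constants are paths. Paths can be concatenated, and can be translated by bounded known vectors.
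\item[(P2)] A bounded martingale driven by $\tW$ alone is a path. So if the current state is a known convex combination of finitely many bounded known vectors, a path with $Z=0$ leads to one of them on an arbitrarily short interval. We call this a \emph{lottery}. Its outcome is selected by the increment of $\tW$.
\item[(P3)] If $\bar u+w(z)\in\prod_i[0,v_i(t)]$, then $\hat u=\bar u+w(z)$ by \eqref{e:stage}, and the drift of a path is $-f^\circ(z)$. By (A2), there is $a_*>0$ such that this holds whenever $|w(z)|\le a_*$.
\end{enumerate}
Constants in this appendix do not depend on $N$ or on the position of the interval.

Let $\nu_j$ be the unit vector orthogonal to all $e_l$, $l\ne j$, with $\nu_j\cdot e_j>0$. Put
\[
\kappa_{ij}=k_{ij}(\nu_j\cdot e_j)^2[(I-\tilde K)^{-1}]_{jj}.
\]
The eigenvalues of $\tilde K$ and of its principal submatrices have modulus at most $\bar k$. Cramer's rule therefore gives
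\begin{equation}\label{e:kappa}
\kappa_{ij}\ge c_\kappa k_{ij},\qquad c_\kappa=2^{-n}(1-\bar k)^{n-1}\min_j(\nu_j\cdot e_j)^2 .
\end{equation}
Let $\iota_i$ be the $i$th coordinate vector and $\varpi=1/400$. For an ordered pair $(i,j)$ with $i\ne j$, define
\[
\Pi x=(x_i+\kappa_{ij}x_j)\iota_i,\qquad M^+=(1-\varpi)\Pi+\varpi(I-\Pi),\qquad M^-=I-M^+ .
\]

\begin{lemma}[One move]\label{l:move}
Fix $(i,j)$ and $\eps'>0$. There are $c',C'>0$ such that the following holds on every interval of sufficiently small length $\Delta$. There are a random vector $\xi$ with $|\xi|\le12/\gamma_i$ and a random variable $\chi\in[0,1]$ such that, for all known $x^+,x^-$ with $\bar x:=\max|x^\pm|\le c'\sqrt\Delta$, some path leads
\[
\text{from}\quad M^+x^++M^-x^-\quad\text{to}\quad\xi+\chi x^++(1-\chi)x^-+e,\qquad|e|\le\eps'\bar x .
\]
These paths are uniformly bounded and satisfy $|w(Z)|\le C'\bar x/\sqrt\Delta\le a_*$.
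\end{lemma}

\begin{proof}
We work on $[0,\Delta]$, conditionally on $x^\pm$. Take $U=0$ and $Z^l=z_l\nu_j$ with scalars $z_l$. Then
\[
w(Z)=-z_j(\nu_j\cdot e_j)(I-\tilde K)^{-1}\iota_j ,
\]
which does not involve $z_i$. Hence $f_l^\circ$ does not involve $z_i$ for $l\ne i$. The vector $Z^i+\sum_l\Lambda_{il}w_le_l$ has $\nu_j$-component $\hat z=z_i+\kappa_{ij}z_j$, and its other components are multiples of $z_j$. Write $\hat x=x_i+\kappa_{ij}x_j$ for any vector $x$. In the regime of (P3), the equations for $(y^l)_{l\ne i}$ therefore form a closed system, and the remaining equation is
\begin{equation}\label{e:yhat}
d\hat y=\big[\tfrac{\gamma_i}2\hat z^2+\hat b\hat z-g(z_j)\big]dt+\hat z\,d(\nu_j\cdot V).
\end{equation}
Here $\hat b$ is a constant and $g$ is a polynomial with $g(0)=0$.

Let $\vartheta=\nu_j\cdot V_\Delta/\sqrt\Delta$, and choose $\vartheta_0$ with $\tP(\vartheta>\vartheta_0)=\varpi$. For a small $\delta>0$, put
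\[
\chi=\min\{1,(\vartheta-\vartheta_0)^+/\delta\},\qquad X=\chi x^++(1-\chi)x^-,\qquad m_0=2\log\frac{1-\varpi}{\varpi}<12 .
\]
We solve backward from $y_\Delta=X-(m_0/\gamma_i)\mathbf 1_{\{\vartheta>\vartheta_0\}}\iota_i$.

For the components $l\ne i$, truncate the generator outside the unit ball so that it is Lipschitz. The terminal value is a Lipschitz function of $\nu_j\cdot V_\Delta$, with constant $2\bar x/(\delta\sqrt\Delta)$. The stability estimate for Lipschitz BSDEs \citep{EPQ97}, applied to translates of the Brownian motion, gives $|z_l|\le C\bar x/(\delta\sqrt\Delta)$. For small $c'$, the truncation is inactive and the asserted bound on $w(Z)$ holds. The drifts of these components, and $g(z_j)$, integrate to $O(\bar x\sqrt\Delta/\delta)$. Thus
\begin{equation}\label{e:others}
y_0^l=\varpi x_l^++(1-\varpi)x_l^-+O\big((\delta+\sqrt\Delta/\delta)\bar x\big),\qquad l\ne i .
\end{equation}

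Let $\hat P$ be the Girsanov transform of $\tP$ under which $\nu_j\cdot V_t+\hat bt$ is a Brownian motion. Equation \eqref{e:yhat} has the bounded solution
\[
\hat y_t=-\frac1{\gamma_i}\log E_t^{\hat P}\exp\Big\{m_0\mathbf 1_{\{\vartheta>\vartheta_0\}}-\gamma_i\hat X-\gamma_i\int_t^\Delta g(z_j)\,ds\Big\}.
\]
Let $y^*\in[-m_0/\gamma_i,0]$ be the value of $\hat y_0$ when $x^\pm=0$. Let $Q$ have $\hat P$-density proportional to $\exp(m_0\mathbf 1_{\{\vartheta>\vartheta_0\}})$. The choice of $m_0$ gives $E^Q\chi=1-\varpi+O(\delta+\sqrt\Delta)$. Consequently
\begin{align}
\hat y_0-y^*&=-\gamma_i^{-1}\log E^Qe^{-\gamma_i\hat X}+O(\bar x\sqrt\Delta/\delta)\notag\\
&=(1-\varpi)\hat x^++\varpi\hat x^-+O\big((\delta+\sqrt\Delta/\delta+\bar x)\bar x\big).\label{e:own}
\end{align}
Equations \eqref{e:others} and \eqref{e:own} say that $y_0=y^*\iota_i+M^+x^++M^-x^--e$, where $e$ is known. Choosing $\delta$, and then $\Delta$, small gives $|e|\le\eps'\bar x$. Translate the path by $e-y^*\iota_i$. The lemma follows with $\xi=-(y^*+(m_0/\gamma_i)\mathbf 1_{\{\vartheta>\vartheta_0\}})\iota_i$.
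\end{proof}

The next lemma shows that a suitable sequence of moves replaces any vector by much shorter ones.

\begin{lemma}[A contracting sequence]\label{l:expand}
There are a norm $\|\cdot\|$ on $\R^n$ and a sequence of $L$ ordered pairs, with matrices $M_1^\pm,\dots,M_L^\pm$, having the following property. If $\mathcal K_L$ is the unit ball and $\mathcal K_{l-1}=M_l^+\mathcal K_l+M_l^-\mathcal K_l$, then $\mathcal K_0\supset8\mathcal K_L$. If $\bar k\le1/2$, one can take $L\le C/\bar k$, where $C$ depends only on $e_1,\dots,e_n$.
\end{lemma}

\begin{proof}
With respect to any inner product, the support functions $\mathsf h_l$ of $\mathcal K_l$ satisfy
\begin{equation}\label{e:support}
\mathsf h_{l-1}(x)=\mathsf h_l\big((M_l^+)^*x\big)+\mathsf h_l\big((M_l^-)^*x\big).
\end{equation}
We must arrange that $\mathsf h_0\ge8\mathsf h_L$. Note that $2\sqrt{\varpi(1-\varpi)}\le1/10$.

\medskip\noindent\emph{Case $n=2$.}
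Write $\kappa_1=\kappa_{12}$ and $\kappa_2=\kappa_{21}$. Then $\kappa_i=k_i(1-\rho^2)/(1-k_1k_2\rho^2)$, so $0<\kappa_1\kappa_2\le\bar k^2<1$. Use the inner product with
\[
\|x\|^2=x_1^2/\kappa_1+2x_1x_2+x_2^2/\kappa_2 .
\]
The projections $\Pi_1,\Pi_2$ of the pairs $(1,2)$, $(2,1)$ are then the orthogonal projections onto the coordinate axes. The angle between these axes has cosine $\sqrt{\kappa_1\kappa_2}$. Up to order and signs, the orthonormal eigenbases of $\Pi_1$ and $\Pi_2$ differ by a rotation with sine $s=\min\{\sqrt{\kappa_1\kappa_2},\sqrt{1-\kappa_1\kappa_2}\}$ and cosine $c=\sqrt{1-s^2}\ge s$.

Let $a\ge b\ge0$ be the absolute coordinates of $x$ in the eigenbasis of $\Pi_i$. Put
\[
\phi_i(x)=a+b,\qquad\psi_i(x)=\sqrt{ab},\qquad\Psi_i=\phi_i-\tfrac14\sqrt s\,\psi_i .
\]
Then $\frac12\|x\|\le\Psi_i(x)\le2\|x\|$. In the other basis, indexed by $j$, the absolute coordinates are $(ca+sb,|sa-cb|)$ or $(ca-sb,sa+cb)$. Their sum is $(c+s)(a+b)$ minus $2\min\{sa,cb\}$ or minus $2sb$. Their product is at most $ab+s(a+b)^2$. Since $c+s\ge1+s/2$,
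\[
\phi_j\ge(1+s/2)\phi_i-2\sqrt s\,\psi_i,\qquad\psi_j\le\psi_i+\sqrt s\,\phi_i .
\]
Hence $\Psi_j\ge(1+s/4)\phi_i-\frac94\sqrt s\,\psi_i$. The matrices $M^\pm$ of the pair $(i,j)$ are self-adjoint, and they satisfy $\sum_\pm\phi_i(M^\pm x)=\phi_i(x)$ and $\sum_\pm\psi_i(M^\pm x)\le\psi_i(x)/10$. Therefore
\[
\Psi_j(M^+x)+\Psi_j(M^-x)\ge(1+s/4)\Psi_i(x).
\]
Alternate the two pairs for $L=\lceil18/s\rceil$ steps. By \eqref{e:support} and induction,
\[
\mathsf h_0(x)\ge\tfrac14(1+s/4)^L\|x\|\ge\tfrac14e^{18/5}\|x\|\ge8\|x\| .
\]
If $\bar k\le1/2$, then $s\ge(1-\rho^2)\bar k$, which bounds $L$.

\medskip\noindent\emph{Case $n\ge3$.}
By (A1), $K\omega=\bar k\omega$ for some $\omega>0$, and $\bar k>0$. For each $i$, choose $j(i)$ with $k_{ij(i)}\omega_{j(i)}\ge\bar k\omega_i/n$. Take $\|x\|=\max_i|x_i|/\omega_i$ and the standard inner product, so that $\mathsf h_L(x)=\sum_i\omega_i|x_i|$.

The sequence consists of $n$ blocks. Block $i$ repeats the two pairs $(i,i')$, $(i,j(i))$, in this order, $L'$ times, where $i'\notin\{i,j(i)\}$. Recursion \eqref{e:support} splits $x$ successively into $2,4,8,\dots$ vectors. Call the sum of the absolute values of their $m$th coordinates the $m$-mass. No mass decreases at any step, because $M^++M^-=I$.

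Consider one vector $x$ entering block $i$, with $x_i\ne0$. Write $j=j(i)$ and $\kappa=\kappa_{ij}$. A step multiplies $x_i$ by $1-\varpi$ or by $\varpi$, according to its sign. Choose the signs independently with these probabilities, and follow the ratio $\mathsf r=x_j/(\kappa x_i)$. The $j$-mass that the block produces from $x$ is $\kappa|x_i|E|\mathsf r_{\rm end}|$.

A step $(i,i')$ multiplies $\mathsf r$, and a step $(i,j)$ multiplies $\mathsf r-1$, by an independent factor $\theta=(\varpi/(1-\varpi))^{\pm1}$. Here $E\theta=1$ and $E\sqrt\theta\le1/10$. Let $\Psi(\mathsf r)=|\mathsf r|-\frac12\sqrt{|\mathsf r|}\ge-1/16$. From $|\mathsf r\pm1|\ge|\mathsf r|+1-2\sqrt{|\mathsf r|}$ and $\sqrt{|\mathsf r\pm1|}\le\sqrt{|\mathsf r|}+1$ we get
\[
E\Psi(\theta\mathsf r\pm1)\ge|\mathsf r|+\tfrac12-\tfrac14\sqrt{|\mathsf r|}\ge\Psi(\mathsf r)+\tfrac12 .
\]
So each repetition raises $E\Psi(\mathsf r)$ by at least $1$, and $E|\mathsf r_{\rm end}|\ge L'/2$.

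For the original vector $x$, monotonicity of the masses and \eqref{e:kappa} now give
\[
\mathsf h_0(x)\ge\frac{L'}2\max_i\kappa_{ij(i)}\omega_{j(i)}|x_i|\ge\frac{L'c_\kappa\bar k}{2n^2}\,\mathsf h_L(x).
\]
Take $L'=\lceil16n^2/(c_\kappa\bar k)\rceil$ and $L=2nL'$.
\end{proof}

\begin{lemma}[Paths with a common end]\label{l:merge}
Let $R=24L/\min_i\gamma_i$. For every $\eps>0$ there is $R_0>0$ with the following property. On every interval of length $1$ there is a random vector $\xi^*$, with $|\xi^*|\le R$, such that every known $x$ with $|x|\le R_0$ is joined to $\xi^*$ by a path. This path satisfies $|w(Z)|\le a_*$ and $\int|w(Z)|\,dt\le\eps|x|$.
\end{lemma}

\begin{proof}
The sets $\mathcal K_l$ are symmetric, compact and convex, and contain $\mathcal K_L$. Let $\|\cdot\|_{(l)}$ be the norm with unit ball $\mathcal K_l$.

We first describe a \emph{round} started from $x$. Before move $l$, the state is the sum of the vectors $\xi$ from the earlier moves of the round and a remainder $x^{(l-1)}$, with $x^{(0)}=x$. Choose $x^\pm$ with
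\[
x^{(l-1)}=M_l^+x^++M_l^-x^-,\qquad\|x^\pm\|_{(l)}\le\|x^{(l-1)}\|_{(l-1)} .
\]
The pair of least Euclidean norm is a measurable choice. Apply Lemma \ref{l:move} and (P1). The new remainder is a convex combination of $x^+$ and $x^-$, plus the error $e$. If $\eps'$ is small enough, then $\|x^{(l)}\|_{(l)}\le2^{1/L}\|x^{(l-1)}\|_{(l-1)}$.

After $L$ moves the state is $\bar\xi+x^{(L)}$. The sum $\bar\xi$ of the vectors $\xi$ does not depend on $x$, and $|\bar\xi|\le R/2$. By Lemma \ref{l:expand},
\[
\|x^{(L)}\|\le2\|x\|_{(0)}\le\|x\|/4 .
\]
Finish the round with a fair lottery, decided by the sign of the increment of $\tW$. If the sign is positive, the path goes to $2\bar\xi$ and stays there. Otherwise it goes to $2x^{(L)}$, whose norm is at most $\|x\|/2$, and a new round starts from that point.

In round $m=0,1,\dots$, give each move and the lottery the length $4^{-m}\Delta$. All rounds fit into the interval if $\frac43(L+1)\Delta\le1$. In round $m$ we have $\bar x\le C2^{-m}|x|$, where $x$ is the initial state of round $0$. Hence the condition $\bar x\le c'\sqrt{4^{-m}\Delta}$ of Lemma \ref{l:move} holds in every round if $|x|\le R_0:=c'\sqrt\Delta/C$.

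Almost surely some lottery has a positive sign, so only finitely many rounds are played. The concatenated process is uniformly bounded, and is therefore a path. It ends at the vector $\xi^*=2\bar\xi$ of the first round with a positive sign, which does not depend on $x$. Finally,
\[
\int|w(Z)|\,dt\le\sum_{m\ge0}LC'C\,4^{-m}\sqrt\Delta\,|x|\le\eps|x|
\]
if $\Delta$ is small enough.
\end{proof}

\begin{lemma}[Reaching the line $\R D$]\label{l:line}
Under (A2) and (A3), there is a simplex $\mathcal S$ containing a ball, with center $y_c$ and radius $R_1>0$, that has the following property. For every integer $m\ge1$, on any interval longer than $m$, every known point of $m\mathcal S$ is joined by a path to a random point of $[-m,m]D$.
\end{lemma}

\begin{proof}
Assumption (A3) implies $D\ne0$. Since $f^\circ$ is a polynomial, we can choose $\zeta_1,\dots,\zeta_{n-1}$ so small that $|w(D\otimes\zeta_l)|<a_*$, and such that $D$ and the vectors $f^\circ(D\otimes\zeta_l)$ form a basis. The semilinear heat system
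\[
\partial_t\Theta_l=\tfrac12\Delta_x\Theta_l+f^\circ(\nabla_x\Theta_l),\qquad\Theta_l(0,x)=D\sin(\zeta_l\cdot x),
\]
has smooth periodic data, and hence a smooth solution for a short time. Uniformly in $x$, it satisfies
\begin{equation}\label{e:heat}
\nabla_x\Theta_l(t,x)=(D\otimes\zeta_l)\cos(\zeta_l\cdot x)+O(t),\qquad\Theta_l(t,0)=tf^\circ(D\otimes\zeta_l)+O(t^2).
\end{equation}
Fix a small $t_*\le1$. By It\^o's formula and (P3), $\Theta_l(t_*-t,V_t)$ is a path from $y_l=\Theta_l(t_*,0)$ to a point of $[-1,1]D$. The vectors $D,y_1,\dots,y_{n-1}$ form a basis. Let $\mathcal S$ be the convex hull of $\pm D$ and the $y_l$.

From a point of $m\mathcal S$, use a lottery to reach a vertex. At $\pm mD$, stay put. At $my_l$, run $m$ successive copies of the path just constructed. Each copy replaces one summand $y_l$ by a point of $[-1,1]D$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:many}]
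\textbf{Step 1. Constants.}
For $u\in\prod_i[0,v_i(t)]$, define $Z(u)$ by
\[
Z^i(u)=-[(I-\tilde K)(u-\bar u)]_i\,e_i .
\]
Then $w(Z(u))=u-\bar u$, so $\hat u(t,p_0,Z(u))=u$ by (P3). Let $C_\circ$ bound $|Z(u)|$ and $|f^\circ(Z(u))|$ for all such $u$ and all $t$. Apply Lemma \ref{l:merge} with $\eps=\underline v/(16C_\circ)$, where $\underline v=\min_{i,t}v_i(t)$. Put
\begin{equation}\label{e:m}
m'=\lfloor N\min\{1/2,T_1/4\}\rfloor,\qquad m=\lfloor m'\min\{1,R_1/R\}\rfloor,\qquad y_s=\tfrac N2D+m'y_c .
\end{equation}
Assume that $m\ge1$. Then $m\ge c_2N$ for a constant $c_2>0$. Let $t_1=\min\{T_1/4,\,c_2R_0/(2C_\circ)\}$.

\medskip\noindent\textbf{Step 2. The event $G$.}
Suppose that a path is at $y_s+x$ at time $Nt_1$, where $|x|\le mR_0$. On each of the next $m$ unit intervals, apply Lemma \ref{l:merge} to $x/m$, translating by (P1). The state becomes $y_s+\xi_1^*+\dots+\xi_m^*$, which does not depend on $x$. It lies in $\frac N2D+m'\mathcal S$, because $mR\le m'R_1$.

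Lemma \ref{l:line} leads from there to $\frac N2D+[-m',m']D\subset[0,N]D$. A last lottery leads to $0$ or $ND$. All this can be completed by time $NT_1$, since $Nt_1+m+m'\le\frac34NT_1$. Let $G$ be the event that the end point is $ND$. It does not depend on $x$. Thus every path on $[0,Nt_1]$ that ends within distance $mR_0$ of $y_s$ extends to an equilibrium response to $p^G$.

\medskip\noindent\textbf{Step 3. Proof of (i).}
Use the constant paths $y_s+x$ with $|x|\le mR_0$. Their payoff vectors fill a ball of radius $mR_0\ge c_2R_0N$. This step needs only $m\ge1$.

\medskip\noindent\textbf{Step 4. Proof of (ii).}
Given $q$, let $u_i=v_iq_i$. Start from $y_s$ with $Z=Z(u)$ and $U=0$. Let $\tau$ be the first time at which $|y-y_s|=2C_\circ Nt_1$, and take $Z=0$ from $\tau$ until $Nt_1$. Since $2C_\circ Nt_1\le mR_0$, Step 2 applies. The resulting equilibrium has retentions $q$ until $\tau\wedge Nt_1$.

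The drift moves $y$ by at most $C_\circ Nt_1$. The exponential martingale inequality, applied to each coordinate, gives
\[
P(\tau<Nt_1)\le2n\,e^{-Nt_1/(2n)} .
\]
This proves (ii) for large $N$.

\medskip\noindent\textbf{Step 5. Proof of (iii).}
Apply Step 4 with all $q_i\equiv0$ and with all $q_i\equiv1$. Let $b_0=\sum_i(p_0-a_i)>0$. On $[0,Nt_1]$, the first equilibrium cedes at least the static share and the second cedes at most that share. Before both stopping times, their profit rates differ by $b_0$. For large $N$, their expected profits on this interval therefore differ by at least $b_0Nt_1/2$.

On the next $m$ unit intervals, each equilibrium has $\int|u-\bar u|\,dt\le2\eps C_\circ Nt_1$. These intervals change the difference by at most $4b_0\eps C_\circ Nt_1/\underline v=b_0Nt_1/4$. Afterward the two equilibria coincide. The total difference is at least $b_0Nt_1/4$.
\end{proof}

\section{Proofs of Corollaries \ref{co:threshold} and \ref{co:two}}\label{a:cor}

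The quadratic part of $f_i^\circ(D\otimes\zeta)$ is $-\frac{\gamma_i}2|E_i(\zeta)|^2$, where
\[
E_i(\zeta)=D_i\zeta+\sum_j\Lambda_{ij}w_j(D\otimes\zeta)e_j .
\]
By the definition of $w$, $E_i(\zeta)$ is orthogonal to $e_i$.

\begin{proof}[Proof of Corollary \ref{co:threshold}]
Part (i) is Theorem \ref{th:unique}. For the rest, first let $K=0$. The hypothesis on $p_0$ is then (A2). The function
\[
f_i(t,p,0)=\max_{0\le u\le v_i}\{\mu_i(u-v_i)-\gamma_iu^2/2\}
\]
is nonincreasing in $p$ and strictly decreasing near $p_0$. So $D_i\ne0$ for all $i$. Moreover, $|E_i(\zeta)|^2=D_i^2(|\zeta|^2-(e_i\cdot\zeta)^2)$.

These $n$ quadratic forms are linearly independent. Indeed, suppose $\sum_i\lambda_i(I-e_ie_i^\top)=0$. Taking the trace gives $\sum_i\lambda_i=0$, so $\sum_i\lambda_ie_ie_i^\top=0$, and all $\lambda_i$ vanish. Hence (A3) holds at $K=0$.

The objects $\bar u$, $w$, $D$ and $f^\circ$ are continuous in $K$. The existence time and the error terms in \eqref{e:heat} are locally uniform in $K$. So there is $k_0>0$ such that, whenever all $k_{ij}\le k_0$, we have $\bar k\le1/2$, assumptions (A2) and (A3) hold, and Lemma \ref{l:line} holds with the same $\zeta_l$, $t_*$ and $R_1$.

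If $K$ is also irreducible, Lemma \ref{l:expand} gives $R\le C/\bar k$, with $C$ independent of $K$. By \eqref{e:m}, $m\ge1$ once $N\bar k\ge c_1$, for a constant $c_1$ independent of $K$. Step 3 of the proof of Theorem \ref{th:many} gives (ii).
\end{proof}

\begin{proof}[Proof of Corollary \ref{co:two}]
If $D=0$, then (A3) fails. Suppose that $D\ne0$ and (A3) fails. Then $D_2f_1^\circ(D\otimes\zeta)=D_1f_2^\circ(D\otimes\zeta)$ for all $\zeta$.

Use the coordinates $\zeta_i=e_i\cdot\zeta$, and put $\rho'=\rho(1-k_1k_2)/(1-k_1k_2\rho^2)$, so that $|\rho'|<1$. Let $\kappa_i$ be as in the proof of Lemma \ref{l:expand}. For $j\ne i$, solving for $w$ gives
\[
(1-\rho^2)|E_i(\zeta)|^2=L_i(\zeta)^2,\qquad L_i(\zeta)=(e_j-\rho e_i)\cdot E_i(\zeta)=(D_i+\kappa_iD_j)\zeta_j-\rho'D_i\zeta_i .
\]
Comparing quadratic parts yields $\gamma_1D_2L_1^2=\gamma_2D_1L_2^2$. There are three cases.
\begin{itemize}
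\item If $D_i=0$ for some $i$, the identity forces $L_i=0$. But $L_i=\kappa_iD_j\zeta_j\not\equiv0$.
\item If $D_1D_2<0$, it forces $L_1=L_2=0$. Then $D_1+\kappa_1D_2=D_2+\kappa_2D_1=0$, which contradicts $\kappa_1\kappa_2<1$.
\item If $D_1D_2>0$, it forces $L_1$ and $L_2$ to be proportional. But up to sign their determinant is $(D_1+\kappa_1D_2)(D_2+\kappa_2D_1)-\rho'^2D_1D_2\ge(1-\rho'^2)D_1D_2>0$.
\end{itemize}
Each case is impossible, so (A3) holds.
\end{proof}

\section{Proof of Theorem \ref{th:ver}}\label{a:ver}

\textbf{Step 1. Reduction.}
The admissible processes $\pi_i$ form a linear space $\mathcal H$. It contains every BMO process, by Lemma \ref{l:facts}(d) with $\tau=0$ and $Q'=\tP$. It also contains $\ell$, because $E^{\tP}\int\ell^2dt<\infty$ and $\ell$ has the same law under every $Q\in\mathcal Q$.

Fix the strategies of the rivals of insurer $i$. Choosing $\pi_i\in\mathcal H$ is equivalent to choosing $\bar\pi=(\Lambda\pi)_i-\ell/\gamma_i\in\mathcal H$. By \eqref{e:density} and \eqref{e:Xi},
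\[
J_i=\text{const}-\gamma_i^{-1}\log E^{\tP}e^{-\gamma_iX},\qquad
X=\sum_j\Lambda_{ij}\int\big[\mu_j(u_j-v_j)\,dt+u_je_j\cdot dV\big]+\int\bar\pi\,d\tW .
\]

\noindent\textbf{Step 2. The best response.}
By Lemma \ref{l:facts}(a) and (c), the scalar BSDE with generator $\max_{u_i}H_i$ and terminal value $0$ has a unique bounded solution $(Y^i,Z^i,U^i)$, and its integrands are BMO. Let $u_i^*$ be the pointwise maximizer, let $\bar\pi^*=-U^i$, and let $X^*$ be the corresponding value of $X$. Put $\zeta=Z^i+u_i^*e_i-\sum_jk_{ij}u_je_j$. Adding the BSDE to the definition of $X^*$ gives
\[
X^*=Y_0^i+\frac{\gamma_i}2\int|\zeta|^2dt+\int\zeta\cdot dV .
\]
Let $Q$ have density $\mathcal E(-\gamma_i\int\zeta\cdot dV)=e^{-\gamma_i(X^*-Y_0^i)}$ with respect to $\tP$. By Lemma \ref{l:facts}(b), $Q\in\mathcal Q$.

For any admissible alternative, the first-order condition for $u_i^*$ gives
\[
E^Q[X-X^*]=E^Q\int(u_i-u_i^*)(\mu_i-\gamma_ie_i\cdot\zeta)\,dt\le0 ,
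\]
since the integrand is nonpositive. Jensen's inequality yields
\[
E^{\tP}e^{-\gamma_iX}=e^{-\gamma_iY_0^i}E^Qe^{-\gamma_i(X-X^*)}\ge e^{-\gamma_iY_0^i}.
\]
Equality requires that $X=X^*$ and that the integrand above vanish. The martingale part of $X-X^*$ under $Q$ then has terminal value zero, so $u_i=u_i^*$ and $\bar\pi=\bar\pi^*$. Thus the best response is unique, and its payoff is $Y_0^i+\text{const}$.

\medskip\noindent\textbf{Step 3. Equilibria.}
In an equilibrium, Step 2 applies to every insurer. Each $u_i$ maximizes $H_i$ pointwise, so $u=\hat u(t,p,Z)$, and the $n$ scalar solutions together solve \eqref{e:bsde}.

Conversely, take a bounded solution of \eqref{e:bsde}. By Lemma \ref{l:facts}(c) and the invertibility of $\Lambda$, the formulas of the theorem define admissible strategies. Each component $(Y^i,Z^i,U^i)$ solves the scalar BSDE of Step 2 for these strategies, so they form an equilibrium. Uniqueness for the scalar BSDEs shows that the two constructions are inverse to each other. \qed

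\end{document}
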